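# Adaptive confidence sets for Byzantine-robust composite quantile regression with site-specific intercepts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $m$ workers holds $n$ observations. Honest sites share an $s$-sparse slope in $\mathbb R^p$ at $q$ quantile levels but have their own designs, error laws, and intercepts. A confidence set must cover the slope whenever at most a fixed fraction $\gamma\in(0,1/2)$ of the workers is Byzantine. We ask how small the set can be when the actual fraction is $\alpha\le\gamma$. We assume a bounded slope, nondegenerate sub-Gaussian designs, and conditional densities that are Lipschitz and bounded above and below near the quantiles. For $n$ above a constant and $m$ at least of order $\{s\log(pn)\}^2$, the optimal diameter has order

$$
\frac1{\sqrt{n\log(em)}}+\frac1{\sqrt{n\log(e/\alpha)}}+\frac1n+\frac{\min\{d,(nq)^{-1/3}\}}{\sqrt n},
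$$

where $d$ is the smallest gap between levels. The same expression gives the signal strength needed for support recovery without false positives. The last term is the price of site-specific intercepts. It has order $n^{-5/6}$ for a fixed grid, disappears if the sites share an intercept, and is at most $1/n$ once $q\ge\sqrt n$. Without the Lipschitz condition, the optimal diameter for a fixed grid stays at $n^{-1/2}$ however large $m$ is. The upper bounds use one communication round, at a cost exponential in $s$.

## 1 Introduction

Composite quantile regression (CQR) estimates one slope from several quantile levels (Zou and Yuan 2008). Wu and Shi (2026) developed a distributed version in which honest sites have their own intercepts and distributions and some workers are Byzantine. Their server trims a fraction $\gamma$ of the messages, chosen in advance to cover the largest tolerated attack. Their error bound and support-recovery threshold therefore contain a term of order $\gamma\sqrt{\log(pm)/n}$, even if no worker misbehaves. They leave optimality and inference open. Wang, Zhang and Li (2026) also list an unknown Byzantine fraction and heterogeneous data as open directions.

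One would like a guarantee that is valid under every tolerated attack and tightens when the actual attack is small. Heterogeneity obstructs this. A population of dissimilar honest sites is more dispersed than a population of identical ones. It can then contain a large subpopulation that looks exactly like identical sites with another slope, and the server cannot rule out that the remaining workers are Byzantine.

For identically distributed clean data, the cost of not knowing the contamination level is understood in several models. Luo and Gao (2024) showed that an adaptive interval for a Gaussian mean, based on $m$ observations, has optimal length of order $(\log m)^{-1/2}+\{\log(1/\alpha)\}^{-1/2}$. Cho, Luo and Gao (2025) treated binomial observations, and Diakonikolas et al. (2026) treated high dimensions. These are the closest earlier results. Our first three terms are analogues of the rates in the first two papers, and we follow their approach of inverting tests. Faster rates hold when the contamination is restricted (Xie, Gao and Lafferty 2025; Wang, Chai and Gao 2026).

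Without contamination, site-specific intercepts give the fixed-effects panel model. Its incidental-parameter bias is of order $1/n$, up to logarithms (Galvao, Gu and Volgushev 2020; Arellano, Higgins and Weidner 2026; Chiang and Wu 2026). Wu and Shi find an offset of similar order in their scalar example. Neither literature, to our knowledge, determines the optimal adaptive confidence set when every clean batch has its own nuisance parameters.

We determine its diameter up to constants for every grid of levels bounded away from zero and one. We work under the design and density conditions of Section 2, with a fixed $\gamma$ and sufficiently large $m$ and $n$. Two findings result.

* Adaptation is possible although the honest laws are unknown, nonparametric, and different at every site. With no attack, the factor $\sqrt{\log(pm)}$ above can be replaced by $1/\sqrt{\log m}$, until a floor is reached.
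* For a fixed grid, the floor is $n^{-5/6}$. This is polynomially larger than both the incidental-parameter bias and the floor $1/n$ for sites with a shared intercept. Two types of honest site are enough to produce it. Imposing the common slope at more levels, or at closer levels, lowers it by an amount that we determine up to constants.

Section 2 states the model and gives the example behind the floor. Section 3 describes the procedure, Section 4 proves the matching bounds, and Section 5 discusses their scope. The appendices contain the remaining proofs.

## 2 Model, target, and a hard example

### 2.1 Heterogeneous common-slope quantile model

The workers are divided into a fixed unknown honest set $\mathcal H$ and a Byzantine set $\mathcal B$. Worker $k\in\mathcal H$ holds $n$ independent copies of $(Y,X)\in\mathbb R\times\mathbb R^p$ with law $P_k$, and different honest sites are independent. Fix $\tau_0\in(0,1/2]$. For levels $\tau_1<\dots<\tau_q$ in $[\tau_0,1-\tau_0]$, assume

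$$
P_k\big(Y\le b_{k\ell}+X^{\mathsf T}\beta^*\mid X\big)=\tau_\ell,\qquad k\in\mathcal H,\quad \ell=1,\dots,q. \tag{1}
$$

The intercepts are unrestricted. The slope has support $\mathcal S$ and lies in

$$
\Theta=\{\beta:\|\beta\|_0\le s,\ \|\beta\|_2\le M\},\qquad 1\le s\le p,\quad M\ge1.
$$

The grid may depend on $n$. Put $d=\min_\ell(\tau_{\ell+1}-\tau_\ell)$, with $d=1$ when $q=1$. For $j=1,2$, write $\|A\|_{\psi_j}=\inf\{u>0:\mathbb E\exp(|A/u|^j)\le2\}$.

**Assumption 1 (Design).** At every honest site, $\|v^{\mathsf T}X\|_{\psi_2}\le K_x$ for all unit vectors $v$, and $\operatorname{Cov}(X)\succeq c_xI$.

**Assumption 2 (Quantile regularity).** At every honest site, $Y-X^{\mathsf T}\beta^*$ has a conditional density $f_k(\cdot\mid X)$. Almost surely, on every interval $[b_{k\ell}-c_f,b_{k\ell}+c_f]$, this density (a) takes values in $[\underline f,\overline f]$ and (b) is $L_f$-Lipschitz.

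These are the sampling and density conditions of Wu and Shi, with equal site sizes. The covariance bound replaces their profile-curvature condition. We need neither their inverse row-sum bound nor their assumed calibration event.

All the constants above are positive. We take

$$
K_x\ge2,\qquad c_x\le1,\qquad \underline f\le\tfrac12,\qquad \overline f\ge2,\qquad c_f\le\tau_0/4.
$$

This normalization only enlarges the model, and it is used only for lower bounds. Throughout, $c$, $C$, and the constants in $\asymp$ depend only on $\tau_0$, the constants in Assumptions 1–2, and $\gamma$.

### 2.2 Confidence sets under a Byzantine budget

A *configuration* consists of $\beta^*$, the honest set, the honest laws, and an attack. Byzantine workers may collude, observe all honest data, and send any messages. Let $\mathfrak M(\alpha)$ be the set of configurations that satisfy (1) and Assumptions 1–2 and have $|\mathcal B|\le\alpha m$.

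Fix a budget $\gamma\in(0,1/2)$ and an error probability $\delta\in(0,1/4]$. For $0\le\alpha\le\gamma$, let $\rho^*(\alpha)$ be the infimum of all $\rho$ for which some protocol returns a set $\widehat{\mathcal C}$ with

$$
\inf_{\mathfrak M(\gamma)}\mathbb P(\beta^*\in\widehat{\mathcal C})\ge1-\delta,
\qquad
\inf_{\mathfrak M(\alpha)}\mathbb P(\operatorname{diam}\widehat{\mathcal C}\le\rho)\ge1-\delta. \tag{2}
$$

The diameter is Euclidean. Protocols may be randomized and interactive, and may transmit raw records. The grid enters the answer through

$$
\omega=\max\Big[n^{-1/2},\ \min\{d,(nq)^{-1/3}\}\Big]. \tag{3}
$$

### 2.3 Why two honest site types can be mistaken for an attack

Let $\mathbf e_1$ be the first coordinate vector.

**Proposition 1 (Heterogeneity imitates an attack).** *Suppose $\omega>n^{-1/2}$, and let $\theta\in(0,1)$. There are laws $P_0,P_+,P_-$ satisfying (1) and Assumptions 1–2 such that $P_0$ has slope zero, $P_+$ and $P_-$ both have slope $\Delta\mathbf e_1$, and*

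$$
\tfrac12\big(P_+^{\otimes n}+P_-^{\otimes n}\big)\ge(1-\theta)P_0^{\otimes n},
\qquad c_\theta\,\omega/\sqrt n\le\Delta\le1. \tag{4}
$$

*Here $c_\theta>0$ depends only on $\theta$ and the model constants.*

*Proof.* Let $X$ be uniform on $\{-1,1\}^p$, which satisfies Assumption 1. Put $J=[\tau_0/2,1-\tau_0/2]$. Fix a smooth function $\chi$ on $[0,1]$ with $\chi(0)=\chi(1)=0$ and $\chi=1$ on $J$. Fix a smooth function $\phi$, supported in $[-1/2,1/2]$, with $\phi(u)=u$ for $|u|\le1/4$. For a small constant $\kappa>0$, set

$$
w=\tau_0\omega,\qquad a=\kappa w,\qquad \eta=\frac{\kappa\tau_0}{\sqrt n},\qquad
B(y)=aw\sum_{\ell=1}^q\phi\Big(\frac{y-\tau_\ell}{w}\Big).
$$

Then $\eta\le\kappa w$ and $qw^3\le1/n$. The summands of $B$ have disjoint supports inside $J$. For $\sigma=\pm1$, define $P_\sigma$ by

$$
P_\sigma(Y\le y\mid X)=y-\sigma\{\eta\chi(y)+X_1B(y)\},\qquad 0\le y\le1. \tag{5}
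$$

The conditional density is $1-\sigma h$, where $h=\eta\chi'+X_1B'$ and $|h|\le C\kappa$.

For $|y-\tau_\ell|\le w/4$, the right side of (5) equals $\tau_\ell+(y-\tau_\ell)(1-\sigma aX_1)-\sigma\eta$. This takes the value $\tau_\ell$ at

$$
y=\tau_\ell+\frac{\sigma\eta}{1-a^2}+\frac{a\eta}{1-a^2}X_1, \tag{6}
$$

which is within $2\eta\le w/4$ of $\tau_\ell$. Both laws therefore satisfy (1) at every level, with the same coefficient $\Delta=a\eta/(1-a^2)$. The $c_f$-neighborhood of (6) lies in $J$, where the derivative of the density is at most $\|B''\|_\infty\le C\kappa$ in absolute value. Assumption 2 follows for small $\kappa$.

Since $\chi'B'=0$, the function $h^2=\eta^2\chi'^2+B'^2$ does not depend on $X$. Moreover,

$$
\int_0^1h^2\le C(\eta^2+qwa^2)\le C\kappa^2/n.
$$

Under $P_0$, let $Y$ be independent of $X$ with density

$$
f_0=\frac{\sqrt{1-h^2}}{a_0},\qquad a_0=\int_0^1\sqrt{1-h^2}\ \ge\ 1-\frac{C\kappa^2}n .
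$$

This law has slope zero. Because $|f_0-1|\le C\kappa^2$, its quantiles are within $\tau_0/4$ of the $\tau_\ell$. Also $|f_0'|\le C\kappa$ on $J$, so Assumption 2 holds. Finally, the inequality between arithmetic and geometric means gives

$$
\frac12\prod_{i=1}^n(1-h_i)+\frac12\prod_{i=1}^n(1+h_i)\ \ge\ \prod_{i=1}^n\sqrt{1-h_i^2}\ =\ a_0^n\prod_{i=1}^nf_0(Y_i),
$$

where $h_i$ is the value of $h$ at the $i$th observation. For small $\kappa$, $a_0^n\ge1-C\kappa^2\ge1-\theta$. $\square$

The two site types have opposite intercept shifts of order $n^{-1/2}$ and opposite local heteroscedasticity of order $\omega$. The slope in (6) is the product of these perturbations, so it is the same for both types. Perturbing two nuisance components with a common sign is familiar from semiparametric lower bounds (Robins et al. 2009). Here it yields the pointwise domination (4), which no number of sites can overcome.

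## 3 Calibrated product tests

### 3.1 Local profiling and calibration

Fix a candidate slope $\beta$, a unit vector $v$, and a site, whose index we suppress. For a constant $K\ge1$, put

$$
R_i=Y_i-X_i^{\mathsf T}\beta,\qquad Z_i=\max\{-1,\min(v^{\mathsf T}X_i/K,\,1)\}.
$$

The site forms three disjoint blocks $I_1,I_2,I_3$, each of size $N=\lfloor n/3\rfloor$.

The first block profiles the intercepts: $\widehat b_\ell$ is the $\lceil N\tau_\ell\rceil$th smallest residual in $I_1$. The second block estimates

$$
z_\ell=\frac{\mathbb E\{Zf(b_\ell\mid X)\}}{\mathbb Ef(b_\ell\mid X)}.
$$

Subtracting $z_\ell$ from $Z$ removes the first-order effect of an intercept error. This centering corresponds to the Schur complement of Wu and Shi and is standard in panel quantile regression (Galvao, Gu and Volgushev 2020). We combine it with sample splitting as in Chernozhukov et al. (2018). The set $\Lambda$ of levels that we use, and the estimate of $z_\ell$, depend on the grid.

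**Separated levels: $d\ge(nq)^{-1/3}$.** Let $\Lambda=\{1,\dots,q\}$, $w=(nq)^{-1/3}$, and $\nu=\lfloor\tau_0Nw/2\rfloor$. Let $J_\ell\subset I_2$ contain the observations whose residual ranks in $I_2$ are $\lceil N\tau_\ell\rceil+1,\dots,\lceil N\tau_\ell\rceil+\nu$. Define $\widehat z_\ell$ as the average of $Z_i$ over $J_\ell$.

Since $w\le d\le2/q$, we have $w^2=1/(nqw)\ge1/(2n)$, and hence $w\le\omega\le\sqrt2\,w$. For $n\ge C$, the sets $J_\ell$ are therefore well defined, nonempty, and disjoint.

**Two close levels: $d<(nq)^{-1/3}$.** Let $\Lambda=\{\ell\}$ for an index with $\tau_{\ell+1}-\tau_\ell=d$. Define $\widehat z_\ell$ as the average of $Z_i$ over all of $I_2$.

In both cases, the third block gives the scores

$$
\psi_i=\frac1{|\Lambda|}\sum_{\ell\in\Lambda}(Z_i-\widehat z_\ell)\big(\mathbf 1\{R_i\le\widehat b_\ell\}-\tau_\ell\big),\qquad i\in I_3. \tag{7}
$$

They satisfy $|\psi_i|\le2$. Let $\overline\psi$ be their average.

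### 3.2 Messages and robust aggregation

For a constant $C_0$ and a parameter $t\ge1$, the site computes

$$
U=\mathbf 1\{\overline\psi\le C_0/\sqrt n\},\qquad
V_t=\min\Big\{\prod_{i\in I_3}\Big(1-\frac{t\psi_i}{\sqrt N}\Big),\ e^{16t^2}\Big\}. \tag{8}
$$

The vote $U$ locates the slope to order $n^{-1/2}$, and $V_t$ refines the location. Products of this kind are used in inference by betting (Waudby-Smith and Ramdas 2024). Given the first two blocks, the mean of the product depends only on the mean score. Differences in variance or skewness between sites therefore need no correction.

The server rejects a candidate when the average message is *small*. Messages are nonnegative, so Byzantine workers can lower this average only by withholding their own share.

Define

$$
L=s\log(epnM)+\log(1/\delta).
$$

Let $\mathcal N\subset\Theta$ be a $1/n$-net of $\Theta$. Let $\mathcal V$ be a $1/K$-net, consisting of unit vectors, of the unit vectors with at most $2s$ nonzero entries. The volume bound gives such nets with $\log(|\mathcal N||\mathcal V|)\le CL$. For a small constant $c_0$, let

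$$
\mathcal T=\{t\in\{1,2,4,\dots\}:\ t\omega\le c_0,\ \ e^{16t^2}L\le c_0m\}.
$$

This set may be empty.

**Algorithm 1.**

1. For all $\beta\in\mathcal N$, $v\in\mathcal V$, and $t\in\mathcal T$, worker $k$ sends the values $U_k(\beta,v)$ and $V_{k,t}(\beta,v)$ in (8).
2. The server projects these reports onto $[0,1]$ and $[0,e^{16t^2}]$, respectively. Missing reports are set to zero.
3. It retains $\beta$ if $\sum_{k=1}^mU_k(\beta,v)\ge m/2$ for every $v$, and $\sum_{k=1}^mV_{k,t}(\beta,v)\ge m/4$ for every $v$ and $t$.
4. It returns the set $\widehat{\mathcal C}$ of points in $\Theta$ within distance $1/n$ of a retained candidate.

The algorithm does not use $\alpha$. It takes one round, in which each worker sends at most $(epnM)^{Cs}$ numbers.

## 4 Nonasymptotic analysis

For $0<\epsilon\le1$, define

$$
\rho_n(\epsilon)=\frac1{\sqrt n}\Big\{\omega+\frac1{\sqrt{\log(e/\epsilon)}}\Big\}. \tag{9}
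$$

Write $r=\|\beta-\beta^*\|_2$ and $\zeta=(1-2\gamma)/4$. Call $v$ *aligned* if $r>0$ and $\|v-(\beta-\beta^*)/r\|_2\le1/K$.

**Lemma 1 (Honest message bounds).** *Under Assumptions 1–2, there are constants $K,C_0,C_1,c_1,c>0$ such that the following holds for $n\ge C$ and $1\le t\le c_1/\omega$. At every honest site, $V_t\ge0$ and:*

1. *if $r\le1/n$, then $\mathbb EU\ge1-\zeta$ and $\mathbb EV_t\ge2/3$;*
2. *if $v$ is aligned and $r\ge C_1/\sqrt n$, then $\mathbb EU\le\zeta$;*
3. *if $v$ is aligned and $r\le C_1/\sqrt n$, then $\mathbb EV_t\le2\exp(-ct\sqrt n\,r)$.*

*The statements about $U$ do not require Assumption 2(b).*

Appendices A–C prove the lemma. The restriction $t\le c_1/\omega$ arises because the product of the intercept error and the calibration error has order $\omega/\sqrt n$. The same product appears in (6).

**Theorem 1 (Adaptive confidence set).** *Suppose $n\ge C$ and $m\ge CL$, and take $c_0$ sufficiently small. For every $\alpha\in[0,\gamma]$ and every configuration in $\mathfrak M(\alpha)$, with probability at least $1-\delta$, Algorithm 1 satisfies*

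$$
\beta^*\in\widehat{\mathcal C},\qquad
\sup_{\beta\in\widehat{\mathcal C}}\|\beta-\beta^*\|_2\le C\rho_n\big(\max\{\alpha,L/m\}\big).
$$

*Proof.* Take $c_0\le\min(c_1,1/8)$. Choose $C_2$ so that the bound in Lemma 1(3) is at most $1/16$ when $r\ge C_2/(t\sqrt n)$. Fix $\beta^\circ\in\mathcal N$ within $1/n$ of $\beta^*$. For each $\beta\in\mathcal N\setminus\{\beta^*\}$, fix an aligned $v_\beta\in\mathcal V$, which exists because $\beta-\beta^*$ is $2s$-sparse.

Consider the following inequalities, where the sums run over honest workers and $t$ ranges over $\mathcal T$:

* (a) $\sum U_k\ge m/2$ and $\sum V_{k,t}\ge m/4$ at $(\beta^\circ,v)$, for all $v\in\mathcal V$;
* (b) $\sum U_k<2\zeta m$ at $(\beta,v_\beta)$, whenever $r\ge C_1/\sqrt n$;
* (c) $\sum V_{k,t}<m/8$ at $(\beta,v_\beta)$, whenever $C_2/(t\sqrt n)\le r\le C_1/\sqrt n$.

By Lemma 1, the two sums in (a) have means at least $(1/2+\zeta)m$ and $m/3$. The sums in (b) and (c) have means at most $\zeta m$ and $m/16$. By Hoeffding's inequality, each statement about $U$ fails with probability at most $e^{-2\zeta^2m}$. By the multiplicative Chernoff bound for variables in $[0,e^{16t^2}]$, each statement about $V_t$ fails with probability at most

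$$
\exp(-me^{-16t^2}/96)\le\exp\{-L/(96c_0)\}.
$$

There are at most $e^{CL}$ statements. For small $c_0$ and large $m/L$, they all hold with probability at least $1-e^{-L}\ge1-\delta$. This event depends only on honest data, and we work on it from now on.

By (a), $\beta^\circ$ is retained under every attack, so $\beta^*\in\widehat{\mathcal C}$. By (b) and the identity $2\zeta+\gamma=1/2$, every retained candidate has $r<C_1/\sqrt n$.

Put $\epsilon=\max\{\alpha,L/m\}$, and consider the dyadic $t\ge1$ with $t\omega\le c_0$ and $e^{16t^2}\epsilon\le c_0$. If there is none, then $\rho_n(\epsilon)\ge c/\sqrt n$ and the preceding bound suffices. Otherwise let $t$ be the largest one. It belongs to $\mathcal T$. Since $2t$ violates one of the two conditions, $1/(t\sqrt n)\le C\rho_n(\epsilon)$.

Byzantine workers add at most $\alpha me^{16t^2}\le m/8$ to a sum of the $V_{k,t}$. By (c), every retained candidate thus has $r<C_2/(t\sqrt n)$. Step 4 adds only $1/n\le\rho_n(\epsilon)$. $\square$

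**Theorem 2 (Lower bound).** *For all $m,n\ge1$, every grid in $[\tau_0,1-\tau_0]$, and every $\alpha\in[0,\gamma]$,*

$$
\rho^*(\alpha)\ge c\,\rho_n\big(\max\{\alpha,1/m\}\big).
$$

*Proof.* We use the contamination coupling of Chen, Gao and Ren (2018), with unequal contamination levels as in Luo and Gao (2024). Put $\theta=\gamma/10$ and $\epsilon=\max\{\alpha,1/m\}$.

Let $\mathsf P_0$ be the $n$-fold product of an admissible law with slope zero. Let $\mathsf P_1$ be a finite mixture of $n$-fold products of admissible laws with slope $\Delta\mathbf e_1$, where $0<\Delta\le1$. Suppose their densities satisfy

$$
\mathsf P_0\{\mathsf p_1<(1-\theta/2)\mathsf p_0\}\le\theta\epsilon/2. \tag{10}
$$

We first show that (10) implies $\rho^*(\alpha)\ge\Delta$.

Outside the event in (10), $(1-\theta)\mathsf p_0\le(1-\theta\epsilon/2)\mathsf p_1$. The maximum of these two functions therefore has integral at most one, and some probability law $\mathsf Q$ dominates both. Hence

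$$
\mathsf Q=(1-\theta)\mathsf P_0+\theta\mathsf Q_0=(1-\theta\epsilon/2)\mathsf P_1+(\theta\epsilon/2)\mathsf Q_1
$$

for probability laws $\mathsf Q_0,\mathsf Q_1$.

Consider two experiments. In the first, each worker is independently Byzantine with probability $\theta$, and honest data have law $\mathsf P_0$. In the second, the probability is $\theta\epsilon/2$, and honest sites independently draw their laws from the mixture defining $\mathsf P_1$. Byzantine workers forge independent data sets from $\mathsf Q_0$ or $\mathsf Q_1$, respectively, and then follow the protocol. The data have law $\mathsf Q^{\otimes m}$ in both experiments, so the output also has the same law.

By Markov's inequality, the first experiment has $|\mathcal B|>\gamma m$ with probability at most $1/10$. In the second, $|\mathcal B|>\alpha m$ implies $|\mathcal B|\ge\epsilon m$, which has probability at most $\theta/2\le1/40$. Condition on the identities and site laws, and apply (2). The three events

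$$
0\in\widehat{\mathcal C},\qquad \Delta\mathbf e_1\in\widehat{\mathcal C},\qquad \operatorname{diam}\widehat{\mathcal C}\le\rho
$$

then hold together with probability at least $1-3\delta-1/8>0$. Thus $\rho\ge\Delta$.

It remains to verify (10) at each scale in (9). If $\omega>n^{-1/2}$, Proposition 1 with $\theta/2$ in place of $\theta$ does so with $\Delta\ge c\,\omega/\sqrt n$.

For the other two scales, keep $X$ and $\chi$ from that proposition. Let $\mathsf P_0$ and $\mathsf P_1$ be the product laws with conditional distribution functions

$$
y\qquad\text{and}\qquad y-\Delta X_1\chi(y),\qquad 0\le y\le1. \tag{11}
$$

For small $\Delta$, these laws are admissible, with intercepts $\tau_\ell$ and slopes $0$ and $\Delta\mathbf e_1$. Their likelihood ratio is $\prod_i(1+\Delta A_i)$, where the variables $A_i=-X_{i1}\chi'(Y_i)$ are bounded, independent, and centered under $\mathsf P_0$.

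If $\Delta=\kappa/n$ with $\kappa$ small, the ratio is always at least $1-C\kappa\ge1-\theta/2$. If $\Delta=\kappa/\sqrt{n\log(e/\epsilon)}$, its logarithm is at least $\Delta\sum_iA_i-C\kappa^2$. For small $\kappa$, Hoeffding's inequality then bounds the left side of (10) by

$$
\mathsf P_0\Big(\Delta\sum_iA_i<-\theta/4\Big)\le(\epsilon/e)^{c/\kappa^2}\le\theta\epsilon/2.
$$

The largest of the available values of $\Delta$ is at least $c\rho_n(\epsilon)$. $\square$

**Corollary 1 (Optimal diameter and support recovery).** *Suppose $n\ge C$, $m\ge CL^2$, and $0\le\alpha\le\gamma$. Then*

$$
\rho^*(\alpha)\asymp\overline\rho:=\frac1{\sqrt{n\log(em)}}+\frac1{\sqrt{n\log(e/\alpha)}}+\frac1n+\frac{\min\{d,(nq)^{-1/3}\}}{\sqrt n}, \tag{12}
$$

*where the second term is zero when $\alpha=0$.*

*Call a selector $\widehat{\mathcal S}$ valid if $\mathbb P(\widehat{\mathcal S}\subseteq\mathcal S)\ge1-\delta$ throughout $\mathfrak M(\gamma)$. One valid selector, which does not depend on $\alpha$, has $\mathbb P(\widehat{\mathcal S}=\mathcal S)\ge1-\delta$ for all configurations in $\mathfrak M(\alpha)$ with $\min_{j\in\mathcal S}|\beta_j^*|\ge C\overline\rho$. No valid selector has this property with $c\overline\rho$ in place of $C\overline\rho$.*

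*Proof.* Since $m\ge L^2$, we have $\max\{\alpha,L/m\}\le\max\{\alpha,1/m\}^{1/2}$. The bounds in Theorems 1 and 2 therefore agree up to constants, which gives (12).

Select the coordinates that are nonzero at every point of $\widehat{\mathcal C}$. On the event of Theorem 1, coverage excludes false positives, and the radius bound retains every coordinate of size at least $C\overline\rho$.

Conversely, consider the two experiments in the proof of Theorem 2. A valid selector returns the empty set with probability at least $1-\delta-1/10$ in the first. Recovery would require it to return $\{1\}$ with probability at least $1-\delta-1/40$ in the second. The output laws are equal and these probabilities sum to more than one, a contradiction. $\square$

The next two results, proved in Appendix D, identify the roles of the intercepts and of smoothness.

**Proposition 2 (A shared intercept).** *Restrict $\mathfrak M(\alpha)$ and $\mathfrak M(\gamma)$ to configurations in which $b_{k1}$ equals the same unknown $b^*\in[-M,M]$ at all honest sites. Then Theorem 1, for a modified algorithm, and Theorem 2 hold with $\omega$ replaced by $n^{-1/2}$. This is true with or without Assumption 2(b).*

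**Proposition 3 (No adaptation without smoothness).** *Keep site-specific intercepts and drop Assumption 2(b). If $d\ge n^{-1/2}$, $n\ge C$, and $m\ge CL$, then $\rho^*(\alpha)\asymp n^{-1/2}$ for every $\alpha\in[0,\gamma]$.*

Table 1 collects the resulting floors.

**Table 1.** Order of $\rho^*(0)$ for large $n$, when $m\to\infty$ with all other quantities fixed.

| Intercepts | Density | Quantile levels | Optimal diameter |
|---|---|---|---|
| Shared | Bounded or Lipschitz | Any grid | $n^{-1}$ |
| Site-specific | Lipschitz | Fixed grid | $n^{-5/6}$ |
| Site-specific | Lipschitz | $q$ equally spaced over a fixed interval | $n^{-5/6}q^{-1/3}+n^{-1}$ |
| Site-specific | Lipschitz | Two, at distance $d$ | $\min(dn^{-1/2},n^{-5/6})+n^{-1}$ |
| Site-specific | Bounded only | Fixed grid | $n^{-1/2}$ |

## 5 Conclusion and Discussion

Corollary 1 shows how far the budget-dependent threshold of Wu and Shi can be lowered when sites are numerous and few of them attack. The pooled rate $(mn)^{-1/2}$ is out of reach for every procedure that remains valid under a fixed positive budget. More sites help logarithmically, until the floor set by the intercepts and the grid is reached. The common-slope restriction at many levels has a benefit beyond efficiency: $\sqrt n$ levels remove the cost of site-specific intercepts, up to constants.

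The results have several limits. Under Lipschitz densities, the floor dominates only when both $\log m$ and $\log(1/\alpha)$ are at least of order $\omega^{-2}$. It therefore describes the limit of many small sites. Without smoothness, Propositions 2 and 3 show a cost of heterogeneity already at polynomial $m$.

Algorithm 1 establishes attainability. Its tuning uses the model constants, and its computation and communication are polynomial only for fixed $s$. We have not determined the sharp rate for $m$ below order $L^2$, for a vanishing budget, or for strongly unequal site sizes.

## Appendix A Population score calculations

Fix an honest site, a candidate $\beta$, and a unit vector $v$. Let $D=X^{\mathsf T}(\beta-\beta^*)$, so that $\|D\|_{\psi_2}\le K_xr$. Let $F$ be the distribution function of $R=Y-X^{\mathsf T}\beta$. It is continuous, so residual ties have probability zero. Define the random quantities

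$$
f_\ell=f(b_\ell\mid X),\qquad G_\ell(u)=\mathbb P(Y-X^{\mathsf T}\beta^*\le b_\ell+u\mid X)-\tau_\ell .
$$

Then $\mathbb P(R\le y\mid X)-\tau_\ell=G_\ell(y-b_\ell+D)$. The function $G_\ell$ is nondecreasing, vanishes at zero, and is bounded by one in absolute value. Assumption 2(a) thus gives, for every real $u$,

$$
|G_\ell(u)|\le C\min(|u|,1),\qquad uG_\ell(u)\ge c\min(u^2,|u|). \tag{13}
$$

Assumption 2(b) adds

$$
|G_\ell(u)-f_\ell u|\le Cu^2. \tag{14}
$$

Choose $y_\ell$ with $F(y_\ell)=\tau_\ell$, and define the profile score

$$
g_\ell=\mathbb E[Z(\mathbf 1\{R\le y_\ell\}-\tau_\ell)].
$$

**Lemma A.1.** *For a sufficiently large constant $K$, the following hold. Only (c) uses Assumption 2(b).*

* *(a) For every $y$, $\min(|y-b_\ell|,1)\le C\{|F(y)-\tau_\ell|+r\}$.*
* *(b) $|g_\ell|\le Cr$. If $v$ is aligned, then $g_\ell\ge c\min(r,1)$.*
* *(c) If $r\le1$, then for every $y$,*

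$$
\big|\mathbb E[(Z-z_\ell)(\mathbf 1\{R\le y\}-\tau_\ell)]-g_\ell\big|\le C\big[\{F(y)-\tau_\ell\}^2+r^2\big].
$$

*Proof.* (a) Suppose $y\ge b_\ell$, and put $u=\min(y-b_\ell,c_f/2)$. Treating the cases $|D|\le c_f/2$ and $|D|>c_f/2$ separately gives

$$
G_\ell(y-b_\ell+D)\ge G_\ell(u+D)\ge\underline f u-C|D|.
$$

Taking expectations yields $F(y)-\tau_\ell\ge\underline fu-Cr$. The case $y<b_\ell$ is symmetric.

(b) Put $T=y_\ell-b_\ell+D$, so that $\mathbb EG_\ell(T)=0$. By (a) and (13), $\|G_\ell(T)\|_{L^2}\le C\min(r,1)$. Since $g_\ell=\mathbb E\{ZG_\ell(T)\}$ and $|Z|\le1$, the upper bound follows.

Let $D'$ be an independent copy of $D$. Then $\mathbb E(D-D')^2\ge2c_xr^2$ and $\mathbb E(D-D')^4\le Cr^4$. The Paley–Zygmund inequality gives

$$
c\le\mathbb P(|D-D'|\ge\sqrt{c_x}\,r)\le2\,\mathbb P(|T|\ge\sqrt{c_x}\,r/2).
$$

Consequently, by (13),

$$
\mathbb E\{DG_\ell(T)\}=\mathbb E\{TG_\ell(T)\}\ge c\min(r^2,r).
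$$

For aligned $v$, the bound $|KZ-v^{\mathsf T}X|\le(v^{\mathsf T}X)^2/K$ gives $\|KZ-D/r\|_{L^2}\le C/K$. By the Cauchy–Schwarz inequality, $Kg_\ell\ge(c-C/K)\min(r,1)$, where $c$ and $C$ do not depend on $K$. Now fix $K$ large.

(c) Let $\Phi(y)$ be the expectation in the statement, and put $A=\mathbb E\{(Z-z_\ell)f_\ell D\}$. Since $\mathbb E\{(Z-z_\ell)f_\ell\}=0$, inequality (14) gives

$$
|\Phi(y)-A|\le C\{(y-b_\ell)^2+r^2\}.
$$

The left side is also at most $C$. By (a), it is therefore at most $C[\{F(y)-\tau_\ell\}^2+r^2]$. Apply this bound at $y$ and at $y_\ell$, where $\Phi(y_\ell)=g_\ell$. $\square$

## Appendix B Expansion of a calibrated score

We use three standard facts about Orlicz norms (Vershynin 2018, Chapter 2). They satisfy the triangle inequality. They satisfy $\|AA'\|_{\psi_1}\le\|A\|_{\psi_2}\|A'\|_{\psi_2}$. An average of $j$ independent centered variables in $[-2,2]$ has $\psi_2$-norm at most $C/\sqrt j$.

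Let $\xi_j$ be the supremum distance between $F$ and the empirical distribution function of the residuals in $I_j$. Massart (1990) gives $\mathbb P(\xi_j>u)\le2e^{-2Nu^2}$, so $\|\xi_j\|_{\psi_2}\le C/\sqrt n$.

**Lemma B.1 (Calibration error).** *Fix $C_1\ge1$. If $r\le C_1/\sqrt n$ and $n\ge C$, then for all deterministic $x_\ell\in[-1,1]$,*

$$
\Big\|\frac1{|\Lambda|}\sum_{\ell\in\Lambda}x_\ell(\widehat z_\ell-z_\ell)\Big\|_{\psi_2}\le C\omega .
$$

*The constants may depend on $C_1$.*

*Proof.* *Separated levels.* Let $O=\mathbf 1\{|D|>c_f/2\}$, and let $E$ be the event that $O_i=1$ for some $i\in I_2$. The sub-Gaussian tail of $D$ gives $\mathbb P(E)\le2Ne^{-cn}$. Hence $\|\mathbf 1_E\|_{\psi_2}\le C/\sqrt n$ for $n\ge C$.

Condition on all pairs $(R_i,O_i)$ with $i\in I_2$, as in the analysis of induced order statistics (Bhattacharya 1974). The disjoint sets $J_\ell$ are then fixed, and the $Z_i$ are independent with means $\widetilde z_i=\mathbb E(Z_i\mid R_i,O_i)$. Therefore

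$$
\Big\|\frac1{q\nu}\sum_\ell x_\ell\sum_{i\in J_\ell}(Z_i-\widetilde z_i)\Big\|_{\psi_2}\le\frac C{\sqrt{q\nu}}\le\frac C{\sqrt{nqw}}=Cw. \tag{15}
$$

If $O_i=0$ and $R_i=y$, then

$$
\widetilde z_i=\frac{\mathbb E\{Zf(y+D\mid X)(1-O)\}}{\mathbb E\{f(y+D\mid X)(1-O)\}}.
$$

Suppose $|y-b_\ell|\le c_f/2$. By Assumption 2 and the bounds $\mathbb E|D|\le Cr$ and $\mathbb EO\le Cr$, the numerator and denominator are within $C(|y-b_\ell|+r)$ of $\mathbb E(Zf_\ell)$ and $\mathbb Ef_\ell$. Since $|\widetilde z_i|\le1$ and $\mathbb Ef_\ell\ge\underline f$, it follows that $|\widetilde z_i-z_\ell|\le C(|y-b_\ell|+r)$.

For other values of $y$, the difference is at most two. Lemma A.1(a) now gives, whenever $O_i=0$,

$$
|\widetilde z_i-z_\ell|\le C\{|F(R_i)-\tau_\ell|+r\}.
$$

For $i\in J_\ell$, the definition by ranks gives $|F(R_i)-\tau_\ell|\le Cw+\xi_2$. Hence

$$
\max_\ell\max_{i\in J_\ell}|\widetilde z_i-z_\ell|\le C(w+r+\xi_2)+2\cdot\mathbf 1_E.
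$$

The right side has $\psi_2$-norm at most $C\omega$. Together with (15), this proves the claim.

*Two close levels.* Here $\|\widehat z_\ell-\mathbb EZ\|_{\psi_2}\le C/\sqrt n$. Put $u=b_{\ell+1}-b_\ell>0$. Model (1) at level $\tau_{\ell+1}$ says that $G_\ell(u)=d$ almost surely. For $n\ge C$, we have $d<n^{-1/3}<\underline fc_f$, so $u\le d/\underline f$.

By (14), $|f_\ell-d/u|\le Cd$, and $d/u$ is nonrandom. It follows that

$$
|z_\ell-\mathbb EZ|=\frac{|\operatorname{Cov}(Z,f_\ell)|}{\mathbb Ef_\ell}\le Cd .
$$

Since $\omega=\max(n^{-1/2},d)$ in this case, the proof is complete. $\square$

Let $g=|\Lambda|^{-1}\sum_{\ell\in\Lambda}g_\ell$, and let $\mu$ be the conditional mean of $\psi_i$ given the first two blocks.

**Lemma B.2 (Score expansion).** *For every $\beta$, and without Assumption 2(b),*

$$
\mathbb E|\overline\psi-g|\le C/\sqrt n. \tag{16}
$$

*Under the conditions of Lemma B.1, with a constant that may depend on $C_1$,*

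$$
\|\mu-g\|_{\psi_1}\le C\omega/\sqrt n. \tag{17}
$$

*Proof.* Put $x_\ell=F(\widehat b_\ell)-\tau_\ell$ and $\xi=\xi_1+1/N$. Then $\max_\ell|x_\ell|\le\xi$ and $\|\xi\|_{\psi_2}\le C/\sqrt n$.

Replacing $\widehat b_\ell$ by $y_\ell$ changes the indicator in (7) on an event of conditional probability $|x_\ell|$. After this replacement, the $\ell$th term has conditional mean $g_\ell$. Thus $|\mu-g|\le2\xi$. Since $\mathbb E|\overline\psi-\mu|\le2/\sqrt N$, inequality (16) follows.

For (17), write $Z-\widehat z_\ell=(Z-z_\ell)-(\widehat z_\ell-z_\ell)$ and apply Lemma A.1(c). This gives

$$
|\mu-g|\le C(\xi^2+r^2)+\xi|W|,\qquad W=\frac1{|\Lambda|}\sum_{\ell\in\Lambda}\frac{x_\ell}{\xi}(\widehat z_\ell-z_\ell).
$$

The coefficients $x_\ell/\xi$ depend only on the first block. Applying Lemma B.1 conditionally on that block gives $\|W\|_{\psi_2}\le C\omega$. The product inequality for Orlicz norms and the bound $1/n\le\omega/\sqrt n$ now give (17). $\square$

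## Appendix C Proof of Lemma 1

Fix $K$ as in Lemma A.1. By (16) and Markov's inequality, we can choose $C_0$ so that

$$
\mathbb P\{|\overline\psi-g|>C_0/(2\sqrt n)\}\le\zeta.
$$

If $r\le1/n$, then $|g|\le C/n\le C_0/(2\sqrt n)$ for $n\ge C$. If $v$ is aligned and $r\ge C_1/\sqrt n$, then $g\ge2C_0/\sqrt n$, provided that $C_1\ge1$ is large and $n\ge C_1^2$. This proves the statements about $U$ and fixes $C_1$.

Put $\lambda=t/\sqrt N$. Since $\omega\ge n^{-1/2}$, a small $c_1$ ensures $\lambda\le1/4$. Every factor of the product $\Pi$ in (8) is then at least $1/2$. Write $\mathbb E'$ for expectation given the first two blocks, and put $A=e^{16t^2}$. Conditional independence gives

$$
\pi:=\mathbb E'\Pi=(1-\lambda\mu)^N,\qquad
\mathbb E'\Pi^2\le\{(1-\lambda\mu)^2+4\lambda^2\}^N\le A\pi^2.
$$

Apply the inequality $\min(u,A)\ge u-u^2/(4A)$ to $u=\Pi/\max(\pi,1)$. Together with Bernoulli's inequality, it gives

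$$
\mathbb E'V_t\ge\tfrac34\min(\pi,1)\ge\tfrac34(1-N\lambda|\mu|).
$$

If $r\le1/n$, Lemma A.1(b) and (17) yield $N\lambda\,\mathbb E|\mu|\le Ct\omega$. This is at most $1/9$ for small $c_1$, so $\mathbb EV_t\ge2/3$.

Finally, suppose $v$ is aligned and $r\le C_1/\sqrt n$. For small $c_1$, inequality (17) gives $N\lambda\|\mu-g\|_{\psi_1}\le1$. Since $g\ge cr$,

$$
\mathbb EV_t\le\mathbb Ee^{-N\lambda\mu}\le e^{-N\lambda g}\,\mathbb Ee^{N\lambda|\mu-g|}\le2e^{-ct\sqrt n\,r}.\qquad\square
$$

## Appendix D Shared intercepts and nonsmooth densities

*Proof of Proposition 2.* The laws in (11) have a shared intercept and satisfy Assumption 2(b). The corresponding part of the proof of Theorem 2 gives the lower bound.

For the upper bound, treat $\vartheta=(b,\beta)$ as the parameter and $\widetilde X=(1,X^{\mathsf T})^{\mathsf T}$ as the design. This design is sub-Gaussian. It also satisfies $\mathbb E\widetilde X\widetilde X^{\mathsf T}\succeq cI$, because

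$$
\|u_0+u^{\mathsf T}X\|_{L^2}\ge\sqrt{c_x}\,\|u\|_2,\qquad |u_0|\le\|u_0+u^{\mathsf T}X\|_{L^2}+C\|u\|_2 .
$$

Define $Z$ from $v^{\mathsf T}\widetilde X$, and replace (7) by

$$
\psi_i=Z_i\big(\mathbf 1\{Y_i\le\widetilde X_i^{\mathsf T}\vartheta\}-\tau_1\big),\qquad i\in I_3.
$$

Put $D=\widetilde X^{\mathsf T}(\vartheta-\vartheta^*)$ and $r=\|\vartheta-\vartheta^*\|_2$. The mean score is now the nonrandom number $\mu=g=\mathbb E\{ZG_1(D)\}$. By (13) and the Paley–Zygmund inequality,

$$
\|G_1(D)\|_{L^2}\le C\min(r,1),\qquad \mathbb E\{DG_1(D)\}\ge c\min(r^2,r).
$$

The bounds of Lemma A.1(b) follow as before. Inequality (16) holds because the scores are bounded and independent, and (17) holds because $\mu=g$. None of these steps uses Assumption 2(b).

Appendix C and the proof of Theorem 1 therefore apply with $\omega=n^{-1/2}$, using a net of $[-M,M]\times\Theta$ and a net of $(2s+1)$-sparse directions. Project the resulting set onto the slope coordinates. $\square$

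*Proof of Proposition 3.* For the upper bound, run Algorithm 1 with $\mathcal T=\varnothing$. The statements about $U$ in Lemma 1 give coverage and diameter at most $C/\sqrt n$, as in the proof of Theorem 1.

For the lower bound, keep $X$, $\chi$, and $\eta=\kappa\tau_0/\sqrt n$ from Proposition 1. Put $w=\tau_0d$, so that $\eta\le\kappa w$, and define

$$
B(y)=\frac14\sum_{\ell=1}^q\max\big[0,\ \min\{|y-\tau_\ell|,\ w/2-|y-\tau_\ell|\}\big].
$$

For $\sigma\in\{-1,0,1\}$, let

$$
P_\sigma(Y\le y\mid X)=y-\sigma\eta\chi(y)-X_1B(y),\qquad 0\le y\le1.
$$

For small $\kappa$, the conditional densities $f_\sigma$ lie in $[1/2,3/2]$. Since $B(\tau_\ell)=0$, the law $P_0$ has slope zero. For $\sigma=\pm1$ and $0\le\sigma(y-\tau_\ell)\le w/4$, we have $B(y)=\sigma(y-\tau_\ell)/4$. Formula (6) thus holds with $a=1/4$, and $P_+$ and $P_-$ share the coefficient $\Delta=4\eta/15$. All three laws satisfy Assumption 2(a).

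The three densities agree on $J$. Outside $J$, they equal $1-\sigma\eta\chi'$. Hence $\sqrt{f_+f_-}\ge(1-C\eta^2)f_0$ everywhere, and

$$
\tfrac12\big(P_+^{\otimes n}+P_-^{\otimes n}\big)\ge(1-C\kappa^2)P_0^{\otimes n}.
$$

For small $\kappa$, this verifies (10) with $\Delta\ge c/\sqrt n$. $\square$
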